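# Exact multivariate diffusion bridges by coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bladt, Finch and Sørensen approximate a bridge of an ergodic diffusion by splicing a forward path to a time-reversed path with which it is coupled. Their main theorem says that the result is a bridge biased by an unknown hitting probability. We remove this bias. We construct a coupling and an acceptance test for which the spliced path is exactly a diffusion bridge, in every dimension, for every interval length and for a general state-dependent diffusion matrix. No MCMC step, transition density or global bound on the coefficients is needed, and the expected number of proposals stays bounded as the interval grows. We also find the limit of the original method as its coupling parameter tends to one, which its authors left open. For a constant diffusion matrix the limit is exact if and only if the drift is affine, except in dimension two, where the condition is constant divergence.

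**Key words:** coupling; diffusion bridge; pursuit; rejection sampling; time-reversal.

## 1 Introduction

This paper shows that an exact multivariate diffusion bridge can be obtained by joining two unconditioned diffusion paths at the time when they meet. Bridges are the missing data in likelihood inference for discretely observed diffusions, so it is useful to be able to draw them independently and without bias.

The starting point is the construction of Bladt and Sørensen (2014), extended to several dimensions by Bladt, Finch and Sørensen (2016), henceforth BFS. A path $X$ ending in $b$ at time $T$ is generated by time-reversal. A second path is started at $a$ and coupled to $X$ as in Lindvall and Rogers (1986) and Chen and Li (1989). If the two meet, the spliced path $Z$ follows the second path up to the meeting and $X$ afterwards.

The main theorem of BFS, as corrected in their corrigendum of 2022, describes the law of $Z$. Its density with respect to the law of the bridge is proportional to the probability $\pi(z)$ that the path $z$ is hit by an associated diffusion. The function $\pi$ is not known. BFS compensate for it by MCMC, as do Mider et al. (2019) in one dimension, so the bridge law is reached only in the limit of many iterations.

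Our main result, Theorem 2.5, gives a coupling and a test for which the function corresponding to $\pi$ is a constant $c>0$. If $B$ is the bridge, $p$ the transition density and $\nu$ the invariant density, then

$$
\Pr(Z\in\cdot\,,\ Z\text{ is accepted})=c\,\frac{p_T(a,b)}{\nu(b)}\,\Pr(B\in\cdot\,).
$$

The constant depends neither on $b$ nor, for $T\ge1$, on $T$.

The construction is a pursuit. Surround $a$ by a small cube, and regard $X$ as the guard of one of its $2d$ faces. We find a function $F(X_t,Z_t)$ whose martingale part is orthogonal to the noise of $Z$ and whose drift is bounded above. If this martingale behaves favourably, the guard catches every path that leaves through its face, and every path that lingers in the cube. We accept $Z$ only if it was caught by the guard responsible for it. Every path then has the same chance of acceptance.

The link between couplings and pursuit games is taken from Bramson, Burdzy and Kendall (2013). Kendall (2009) uses Lyapunov functions of a coupled pair, and encirclement by several pursuers is classical (Janković, 1978). Running a reversed process and accepting on coalescence is also the principle of Fill's (1998) algorithm.

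BFS observed numerically, for an Ornstein–Uhlenbeck process, that their bias seems to vanish as a coupling parameter $\gamma$ tends to one. They asked whether this can be proved, and how generally it holds. Theorem 2.2 gives the limit law explicitly. It confirms their observation, but Theorem 2.3 shows that the phenomenon is exceptional. In general, letting $\gamma\to1$ is therefore no substitute for the new coupling.

Other routes to exact bridges do not use splicing. The algorithm of Beskos, Papaspiliopoulos and Roberts (2006) needs a Lamperti transformation and a gradient drift. Guided proposals (Delyon and Hu, 2006; Schauer, van der Meulen and van Zanten, 2017) are corrected by likelihood ratios, which Ruzayqat and Awadelkarim (2027) make bounded for uniformly elliptic equations. Blanchet, Jin and Liu (2026) sample skeletons of multivariate bridges exactly, with a polynomial bound in $T$ on the expected work. They assume uniform ellipticity and bounded coefficients with bounded derivatives. We need no global bounds, and we use a bounded expected number of unconditioned paths. On the other hand, we need ergodicity and the reversed dynamics, and our theorem, like that of BFS, is a continuous-time statement that does not address discretization error.

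Section 2 contains the results, Section 3 applies them to the two models studied by BFS, and Section 4 contains the proofs.

## 2 Diffusion bridge simulation

Consider the equation

$$
dX_t=\alpha(X_t)\,dt+\sigma(X_t)\,dW_t \tag{2.1}
$$

on an open set $D\subseteq\mathbb R^d$. The coefficients are locally Lipschitz, $\sigma$ is an invertible $d\times d$ matrix, and $V=\sigma\sigma^\top$. We assume that the solution does not explode, has a positive transition density $p_t(x,y)$, and is ergodic: $p_t(x,\cdot)\to\nu$ in $L^1$, where $\nu$ is positive and continuous. As in BFS, we assume that the time-reversed diffusion $X^*$ exists, with transition density given by

$$
\nu(x)p_t(x,y)=\nu(y)p^*_t(y,x). \tag{2.2}
$$

Fix $a,b\in D$ and $T>0$. The $(a,b,T)$-bridge $B$ is the process whose law on $[0,t]$, for each $t<T$, has density $p_{T-t}(z_t,b)/p_T(a,b)$ with respect to the law of the solution started at $a$.

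### 2.1 Coupling and time-reversal

Under $P$, let $X$ be a stationary solution of (2.1) and $U$ an independent scalar Wiener process. They generate a filtration $(\mathcal F_t)$. Given a predictable unit vector $u_t$ and a predictable $\gamma_t\in[-1,1]$, put $\Gamma_t=I-(1-\gamma_t)u_tu_t^\top$ and

$$
\begin{aligned}
dW'&=\Gamma\,dW+\sqrt{1-\gamma^2}\,u\,dU, &\qquad dU'&=\sqrt{1-\gamma^2}\,u^\top dW-\gamma\,dU,\\
dZ&=\alpha(Z)\,dt+\sigma(Z)\,dW', & Z_0&=a.
\end{aligned} \tag{2.3}
$$

Let $\tau=\inf\{t:X_t=Z_t\}$. We always take $\gamma_t=1$ after $\tau$. By pathwise uniqueness $Z=X$ after $\tau$, so $Z$ is the spliced path.

In a simulation one uses $X_t=X^*_{T-t}$ with $X^*_0=b$, and recovers $W$ from (2.1). Denote the resulting law of $(X,U)$ by $P^b$.

**Lemma 2.1.** *Under $P$, $(W',U')$ is a $(d+1)$-dimensional $(\mathcal F_t)$-Wiener process, and*

$$
dW=\Gamma\,dW'+\sqrt{1-\gamma^2}\,u\,dU'. \tag{2.4}
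$$

*For $t<T$, $P^b$ and $P$ are equivalent on $\mathcal F_t$. If $G\ge0$ is $\mathcal F_t$-measurable and vanishes on $\{\tau>t\}$, then*

$$
E^b(G)=\frac{p_T(a,b)}{\nu(b)}\,E(GL_t),\qquad L_t=\frac{p_{T-t}(Z_t,b)}{p_T(a,b)}. \tag{2.5}
$$

### 2.2 Approximate bridge simulation

Before $\tau$, BFS use a constant $\gamma\in[-1,1)$ and

$$
u=\frac{\sigma(Z)^{-1}(X-Z)}{|\sigma(Z)^{-1}(X-Z)|}.
$$

They also allow an extra rotation, which we take to be the identity, as it is in all their examples. By (2.4), $X$ is a function of $(X_0,Z,U')$. Let $Q$ be the law under which these three are independent, $X_0\sim\nu$, $Z$ is the bridge, and $U'$ is a Wiener process. Put $\pi_\gamma(Z)=Q(\tau<T\mid Z)$. Since $dQ=L_t\,dP$ on $\mathcal F_t$, letting $t\uparrow T$ in (2.5) gives the corrected theorem of BFS:

$$
P^b(Z\in\cdot\,,\ \tau<T)=\frac{p_T(a,b)}{\nu(b)}\,E\{\pi_\gamma(B);\,B\in\cdot\,\}. \tag{2.6}
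$$

To describe the limit $\gamma\uparrow1$, let $\sigma_i$ be the columns of $\sigma$ and let $\mathbb S$ be the unit sphere with surface measure. Define

$$
dJ_t=\nabla\alpha(Z_t)J_t\,dt+\sum_i\nabla\sigma_i(Z_t)J_t\,dW'^{\,i}_t,\qquad J_0=I,
$$

$$
\Psi(Z)=\int_{\mathbb S}\left(\int_0^T\frac{dt}{|\sigma(Z_t)^{-1}J_t\theta|^2}\right)^{d/2}d\theta .
$$

**Theorem 2.2.** *Suppose that $D=\mathbb R^d$, that $\alpha$ and $\sigma$ are $C^1$ with bounded derivatives, and that $\sigma$ and $\sigma^{-1}$ are bounded. Then $0<E\Psi(B)<\infty$, and as $\gamma\uparrow1$,*

$$
(1-\gamma^2)^{-d/2}\,\pi_\gamma(B)\longrightarrow\frac{m_d}{d}\,\nu(a)\,\Psi(B)\quad\text{in }L^1,
$$

*where $m_d$ is the $d$th absolute moment of the standard normal distribution. Consequently $P^b(Z\in\cdot\mid\tau<T)$ converges in total variation to the law with density $\Psi/E\Psi(B)$ with respect to the bridge.*

**Theorem 2.3.** *Suppose in addition that $\sigma$ is constant. Whatever $a$, $b$ and $T$ are, the limit in Theorem 2.2 is the law of the bridge if and only if*

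* *$\alpha$ is affine, when $d\ne2$;*
* *$\operatorname{div}\alpha$ is constant, when $d=2$.*

Even in these cases, accuracy is paid for by a meeting probability of order $(1-\gamma)^{d/2}$.

### 2.3 Exact bridge simulation

We now drop the global conditions of Theorem 2.2. Our only addition to the standing assumptions is that **$\sigma$ is $C^2$ in a neighbourhood of $a$**.

Let $r$ be the constant of Lemma 2.4 below. Change coordinates by replacing $X_t$ with $\varepsilon^{-1}\sigma(a)^{-1}(X_{\varepsilon^2t}-a)$. Then $a=0$ and $\sigma(0)=I$. There is an $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$.

**(L)** The closed unit ball lies in the state space. On it, the entries of $\alpha$, their Lipschitz constants, and the first and second partial derivatives of the entries of $\sigma$ are bounded in absolute value by $r$.

We describe the construction in the new coordinates. Let $\mathcal E$ consist of the $2d$ signed coordinate vectors. For $e\in\mathcal E$ define

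$$
k(x)=\frac{V(x)(e-x)}{e^\top V(x)(e-x)},\qquad s=e^\top(x-z),\qquad y=\frac{x-z}{s}-k(x),
$$

$$
F(x,z)=e^\top x-\tfrac12|x|^2+|y|^2 \tag{2.7}
$$

on the open set

$$
\Omega_e=\{(x,z):\ |z|_\infty<2r,\ \ 0<s<3r,\ \ |x-z|<2s,\ \ |y|^2<3r\}.
$$

An upper bound on $F$ keeps the guard $x$ away from the face with normal $e$, and keeps it almost directly between $z$ and that face. Put

$$
f_1=\sigma(x)^\top\nabla_xF,\qquad f_2=-\sigma(z)^\top\nabla_zF,\qquad j=f_1-f_2,
$$

$$
u=\frac{j}{|j|},\qquad \gamma=\frac{j^\top f_2}{j^\top f_1},\qquad v=|f_1|^2-|f_2|^2. \tag{2.8}
$$

The guard starts in the cube $C_e=\{x:|x-re/2|_\infty<r^2/2\}$.

**Lemma 2.4.** *There are constants $r\in(0,\frac12)$ and $\lambda\ge4$, depending only on $d$, such that (L) implies the following.*

*(a) The cubes $C_e$ are disjoint subsets of $[-r,r]^d$. If $x\in C_e$, then $(x,0)\in\Omega_e$ and $F(x,0)\le0.55\,r$. On $\Omega_e$ we have $|x|^2\le r/5$ and $|x-z|\le3s/2$.*

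*(b) On $\Omega_e$ the functions (2.8) are well defined and $C^1$, with $|\gamma|<1$ and $v\ge\frac12$.*

*(c) If (2.8) is used in (2.3), then as long as $(X,Z)\in\Omega_e$,*

$$
dF(X_t,Z_t)=\sqrt{v_t}\,dU'_t+\mu_t\,dt,\qquad \mu_t\le\lambda/4 .
$$

Suppose that $X_0\in C_e$. Run the coupling (2.8), and define

$$
\Lambda_t=\int_0^tv_{t'}\,dt',\qquad Y_t=\frac r4-\int_0^t\sqrt v\,dU'-\lambda\Lambda_t,
$$

$$
H_t=\frac{Y_t}{2r}\exp\left\{\lambda\left(Y_t+\tfrac12\lambda\Lambda_t-2r\right)\right\}.
$$

Let $\rho$ be the first time at which $Y=0$, or $|Z|_\infty=r$, or $(X,Z)$ leaves $\Omega_e$. After $\rho$, take $\gamma=1$.

Next we assign a face to every path. Let $\zeta=1\wedge\inf\{t:|Z_t|_\infty=r\}$, and let $e(Z)$ be the element of $\mathcal E$ that has the largest inner product with $Z_\zeta$. Ties are broken in a fixed order. With $\nu_*$ the minimum of $\nu$ on $[-r,r]^d$, put

$$
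w=\frac{\nu_*}{\nu(X_0)}\,H_\rho\,1\{e(Z)=e\}\qquad\text{if }X_0\in C_e. \tag{2.9}
$$

If $X_0$ lies in none of the cubes, put $\rho=0$ and $w=0$. Finally, transform $Z$ back to the original coordinates.

**Theorem 2.5.** *Let $\varepsilon\le\varepsilon_0$ and $\varepsilon^2<T$. Then $0\le w\le1$, and $w>0$ implies $\tau<\varepsilon^2$. Under $P^b$, accept $Z$ with probability $w$. Conditionally on acceptance, $Z$ is exactly an $(a,b,T)$-bridge. The acceptance probability is $c\,p_T(a,b)/\nu(b)$, where, in the original coordinates,*

$$
c=\tfrac18\exp(-7\lambda r/4)\;r^{2d}\,\varepsilon^d\,|\det\sigma(a)|\min_{|x|_\infty\le r}\nu\{a+\varepsilon\sigma(a)x\}.
$$

**Corollary 2.6.** *Take $\varepsilon=\min(\varepsilon_0,\frac12,\frac12\sqrt T)$. Then $c$ is the same for all $T\ge1$, and $c\ge c_a\min(1,T)^{d/2}$ for some $c_a>0$.*

*(a) If $b$ is drawn from $p_T(a,\cdot)$, as it is for data from the model, the expected number of proposals per bridge equals $1/c$.*

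*(b) For fixed $b$, the expected number is at most $\{1+o(1)\}/c$ as $T\to\infty$.*

*(c) The order $\min(1,T)^{d/2}$ cannot be improved by any method whose acceptance probability has the form $c\,p_T(a,b)/\nu(b)$ for all $b$.*

### 2.4 Implementation

The sampler is as follows.

1. Simulate $X^*$ on $[0,T]$ from $b$, and put $X_t=X^*_{T-t}$.
2. If $X_0$ lies in none of the cubes $C_e$, return to step 1.
3. Draw $U$, and solve (2.3) with (2.8) up to time $\rho$. If $X_\rho\ne Z_\rho$, return to step 1.
4. Continue $Z$ along $X$. Output $Z$ with probability (2.9), and otherwise return to step 1.

Successive outputs are independent, and $\nu$ is needed only up to a constant factor. By Corollary 2.6, the expected total length of the simulated paths is $O(T)$ as $T\to\infty$, with no assumption on the rate of mixing.

The constant $c$ is small, and it deteriorates rapidly with $d$. We have not optimized it, and we make no claim about computing times in practice.

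## 3 Examples

### 3.1 The Ornstein–Uhlenbeck bridge

If $\alpha(x)=-\Theta(x-x_0)$ and $\sigma$ is constant, then $J_t=\exp(-t\Theta)$ does not depend on the path. By Theorem 2.2, the BFS approximation converges in total variation to the bridge as $\gamma\uparrow1$, for all end-points. This proves what their simulations suggested. In the plane the same holds for some nonlinear drifts, such as $\alpha(x)=(-x_1+\sin x_2,\,-x_2)$.

### 3.2 The hyperbolic diffusion

Let $d=2$, $\sigma=I$ and $\alpha(x)=-\beta x/\sqrt{1+|x|^2}$ with $\beta>0$. Formula (4.6) below gives

$$
\Psi(z)=2\pi\int_0^T\exp\left\{\beta\int_0^t\frac{2+|z_{t'}|^2}{(1+|z_{t'}|^2)^{3/2}}\,dt'\right\}dt .
$$

Thus the BFS approximation remains biased in the limit, in favour of paths that stay near the origin. Theorem 2.5 gives exact bridges for this model in every dimension.

## 4 Proofs

**Proof of Lemma 2.1.** The matrix that maps $(dW,dU)$ to $(dW',dU')$ is symmetric and orthogonal, and hence is its own inverse. This gives (2.4), and Lévy's characterization gives the first claim. Applying (2.2) to finite-dimensional distributions shows that $dP^b/dP=p_{T-t}(X_t,b)/\nu(b)$ on $\mathcal F_t$. Since $X_t=Z_t$ on $\{\tau\le t\}$, (2.5) follows. $\square$

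**Proof of Theorem 2.2.** We use one external estimate. For a Lipschitz drift and a bounded, Lipschitz, uniformly elliptic $\sigma$, the transition density is continuous in $(x,y)$ and satisfies

$$
p_t(x,y)\le Ct^{-d/2},\qquad 0<t\le T.
$$

This is contained in Menozzi, Pesce and Zhang (2021, Theorem 1.2). It implies that $\nu$ is bounded and that $L_t\le C(T-t)^{-d/2}$.

Let $0\le\gamma<1$ and $\eta=\sqrt{1-\gamma^2}$, so that $1-\gamma\le\eta^2$. Using (2.4), construct all the couplings from the same $(W',U')$. In this proof $P$ and $Q$ refer to the initial value $X_0=a+\eta\xi$, where $\xi\ne0$. Then

$$
\eta^{-d}\pi_\gamma(Z)=\int_{\mathbb R^d}\nu(a+\eta\xi)\,Q(\tau<T\mid Z)\,d\xi. \tag{4.1}
$$

Constants $C$ do not depend on $\gamma$ or $\xi$.

*Step 1: a radial equation.* Before $\tau$ we have $dW-dW'=u\,d\beta$, where

$$
d\beta=\eta\,dU'-(1-\gamma)u^\top dW'.
$$

Here $d\langle\beta\rangle=2(1-\gamma)\,dt$ and $d\langle\beta,W\rangle=(1-\gamma)u\,dt$. Let $G_0$ and $G_i$ be the averages of $\nabla\alpha$ and $\nabla\sigma_i$ over the segment from $Z$ to $X$. Then

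$$
d(X-Z)=G_0(X-Z)\,dt+\sum_iG_i(X-Z)\,dW^i+\sigma(Z)u\,d\beta .
$$

Let $dK=G_0K\,dt+\sum_iG_iK\,dW^i$ with $K_0=I$. Both $K$ and $K^{-1}$ solve linear equations with bounded coefficients. Hence every $P$-moment of $K^*=\sup_{t\le T}(\|K_t\|+\|K_t^{-1}\|)$ is bounded uniformly in $\gamma$ and $\xi$.

For $\Xi=\eta^{-1}K^{-1}(X-Z)$, variation of constants gives

$$
d\Xi=\frac{\Xi}{|\sigma(Z)^{-1}K\Xi|}\frac{d\beta}{\eta}+\eta g\,dt,\qquad
g=-\frac{1}{1+\gamma}K^{-1}\sum_iu_iG_i\sigma(Z)u ,
$$

and $|g|\le CK^*$. The noise is radial. Therefore $R=|\Xi|$ and $\vartheta=\Xi/R$ satisfy, before $\tau$,

$$
dR=\frac{1}{|\sigma(Z)^{-1}K\vartheta|}\frac{d\beta}{\eta}+\eta\,\vartheta^\top g\,dt,\qquad
d\vartheta=\frac{\eta}{R}(I-\vartheta\vartheta^\top)g\,dt. \tag{4.2}
$$

After $\tau$ we have $R=0$.

*Step 2: bounds under the bridge law.* The drift and diffusion coefficients of $R$ are bounded by $CK^*$. By the Burkholder–Davis–Gundy inequality, the oscillation of $R$ on $[T-2\delta,T-\delta]$ has $L^{2d}(P)$-norm at most $C\delta^{1/2}$. Since $L_{T-\delta}\le C\delta^{-d/2}$, its $L^{2d}(Q)$-norm is at most $C\delta^{1/4}$. Summing over $\delta=2^{-n}(T-t)$, $n\ge1$, gives

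$$
\Big\|\sup_{t\le t'<T}|R_{t'}-R_t|\,\Big\|_{L^{2d}(Q)}\le C(T-t)^{1/4}. \tag{4.3}
$$

As $R_0=|\xi|$, it follows that

$$
Q(\tau<T)\le\min(1,\,C|\xi|^{-2d}). \tag{4.4}
$$

*Step 3: the limit for fixed $\xi$.* Put $\theta=\xi/|\xi|$ and

$$
\bar R_t=|\xi|+\int_0^t|\sigma(Z)^{-1}J\theta|^{-1}\,dU'.
$$

Let $\bar\tau$ be the first zero of $\bar R$, and let $\tau'=\inf\{t:R_t\le\sqrt\eta\}$.

As $\gamma\uparrow1$, Gronwall's inequality gives first $X\to Z$ and then $K\to J$, uniformly on $[0,T]$ in $P$-probability. By (4.2), $|\vartheta-\theta|\le CK^*\sqrt\eta$ up to time $\tau'\wedge T$. Hence

$$
\sup_{t\le\tau'\wedge T}|R_t-\bar R_t|\to0
$$

in $P$-probability. The process $\bar R$ takes negative values immediately after $\bar\tau$, so $\tau'\wedge T\to\bar\tau\wedge T$.

On $\{K^*\le n\}$ and before $\tau$, the quadratic variation of $R$ grows at rate at least $(Cn)^{-2}$, and its drift is at most $Cn\eta$. Suppose that, in addition, $\tau\wedge T>\tau'+\delta$. Then the Dambis–Dubins–Schwarz Wiener process of the martingale part of $R$ after $\tau'$ stays above $-\sqrt\eta-Cn\eta T$ for a time $\delta/(Cn)^2$. The probability of this tends to zero. Thus $\tau\wedge T\to\bar\tau\wedge T$ in $P$-probability.

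Fix $t<T$. Since $P(\bar\tau=t)=0$, we obtain $1\{\tau\le t\}\to1\{\bar\tau\le t\}$, and $R_t\to\bar R_t$ on $\{\bar\tau>t\}$. Both limits also hold in $Q$-probability, because $L_t$ is bounded. By (4.3), for every $\delta>0$,

$$
\limsup_{\gamma\uparrow1}Q(t<\tau<T)\le Q(|\bar R_t|\le\delta)+C\delta^{-2d}(T-t)^{d/2}.
$$

Given $Z$, the variable $\bar R_t$ is Gaussian with a positive variance that increases with $t$. So the first term tends to zero with $\delta$, uniformly in $t\ge T/2$. Letting $t\uparrow T$ and then $\delta\downarrow0$, we conclude that $1\{\tau<T\}\to1\{\bar\tau<T\}$ in $L^1(Q)$.

*Step 4: integration.* By (4.4) and dominated convergence, (4.1) converges in $L^1(Q)$ to the integrable variable $\nu(a)\int Q(\bar\tau<T\mid Z)\,d\xi$. The reflection principle gives

$$
Q(\bar\tau<T\mid Z)=\Pr\left(\mathcal N^2\int_0^T|\sigma(Z_t)^{-1}J_t\theta|^{-2}dt>|\xi|^2\ \Big|\ Z\right),
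$$

where $\mathcal N$ is an independent standard normal variable. In polar coordinates, the integral of this over $\xi$ equals $m_d\Psi(Z)/d$, which is positive. Convergence in total variation now follows from (2.6). $\square$

**Proof of Theorem 2.3.** The map $x\mapsto\sigma^{-1}x$ preserves the coupling and both conditions on the drift, so we may take $\sigma=I$. We must decide when $\Psi(B)$ is almost surely constant.

If $\varphi>0$ is homogeneous of degree $-d$, then $\int_{\mathbb S}\varphi$ is $d$ times the volume of $\{\varphi\ge1\}$. Hence, for invertible $G$,

$$
\int_{\mathbb S}\varphi(G\theta)\,d\theta=|\det G|^{-1}\int_{\mathbb S}\varphi(\theta)\,d\theta. \tag{4.5}
$$

For $d=2$, this and Liouville's formula give

$$
\Psi(z)=2\pi\int_0^T\exp\left\{-\int_0^t\operatorname{div}\alpha(z_{t'})\,dt'\right\}dt. \tag{4.6}
$$

For an affine drift, $J$ is deterministic. This proves sufficiency in all cases.

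Conversely, suppose that $\Psi(B)=\psi_0$ almost surely. For a bounded matrix function $A$ on $[0,T]$, let $\psi(A)$ be the integral defining $\Psi$, with $\dot J=AJ$ and $J_0=I$. On bounded sets, weak-$*$ convergence of $A$ implies uniform convergence of $J$, by the Arzelà–Ascoli theorem. So $\psi$ is weak-$*$ continuous on bounded sets.

Let $A$ be a step function with values in the convex hull of $\nabla\alpha(\mathbb R^d)$. It is a weak-$*$ limit of functions $\nabla\alpha(z_\cdot)$, where $z$ is a continuous path from $a$ that switches rapidly among finitely many points. On each $[0,t]$ with $t<T$, the law of $B$ is equivalent to Wiener measure started at $a$. Since $\nabla\alpha$ is bounded and continuous, $\nabla\alpha(B_\cdot)$ lies in any given weak-$*$ neighbourhood of $A$ with positive probability. Thus $\psi(A)=\psi_0$.

Write the affine hull of $\nabla\alpha(\mathbb R^d)$ as $A_0+\mathcal M$, with $\mathcal M$ a linear space. The convex hull has interior points relative to it. For a fixed partition, $\psi$ is real analytic in the values of the step function. Therefore $\psi(A)=\psi_0$ for all step functions with values in $A_0+\mathcal M$.

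Take $M\in\mathcal M$ and $\chi\in\mathbb R$. Let $A=A_0+n\chi M\,1_{[T/2,\,T/2+1/n]}$, and let $n\to\infty$. With $q=d/2$ we obtain

$$
\int_{\mathbb S}(f+g_\chi)^q=\psi_0\qquad\text{for all }\chi, \tag{4.7}
$$

where

$$
f(x)=\int_0^{T/2}|e^{tA_0}x|^{-2}\,dt,\qquad g_\chi(x)=f(e^{\chi M}e^{TA_0/2}x).
$$

By (4.5), $\int g_\chi^q=e^{-\chi\operatorname{tr}M}\int g_0^q$. By (4.7) this is bounded in $\chi$, so $\operatorname{tr}M=0$. Hence $\operatorname{div}\alpha$ is constant, which settles $d=1$ and $d=2$.

Let $d\ge3$, and suppose that $M\in\mathcal M$ has rank one. Its trace is zero, so $M^2=0$ and $e^{\chi M}=I+\chi M$. Thus $g_\chi\to0$ almost everywhere as $\chi\to\infty$, while $\int g_\chi^q=\int g_0^q$. We argue as in Brezis and Lieb (1983). We have

$$
0\le(f+g_\chi)^q-g_\chi^q\le qf\,(f+g_\chi)^{q-1},
$$

and the right side is bounded in $L^{q/(q-1)}(\mathbb S)$. By uniform integrability we may let $\chi\to\infty$ in (4.7), which gives

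$$
\psi_0=\int f^q+\int g_0^q<\int(f+g_0)^q=\psi_0,
$$

because $q>1$. This contradiction shows that $\mathcal M$ contains no matrix of rank one.

The rest is a standard rigidity argument; see Müller (1999). Let $\Pi$ be the orthogonal projection onto $\mathcal M^\perp$, and put $\tilde\alpha(x)=\alpha(x)-A_0x$. Then $\Pi\nabla\tilde\alpha=0$. The symbol $h\mapsto\Pi(h\xi^\top)$ of this system is injective for $\xi\ne0$, so it has a smooth left inverse there. Hence the Fourier transform of $\tilde\alpha$ is supported at the origin. So $\tilde\alpha$ is a polynomial with bounded derivative, and $\alpha$ is affine. $\square$

**Proof of Lemma 2.4.** All constants in $O(\cdot)$ depend only on $d$, and $r$ is taken sufficiently small.

(a) If $|z|_\infty<2r$ and $|x-z|<2s<6r$, then $x$ and $z$ are $O(r)$. Put $m=V(x)(e-x)$. By (L), $m=e+O(r)$ and $\nabla m=-I+O(r)$. Therefore

$$
k=e+O(r),\qquad \nabla k=-(I-ee^\top)+O(r),\qquad \nabla^2k=O(1).
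$$

On $\Omega_e$, the vector $\theta=(x-z)/s=k+y$ equals $e+O(\sqrt r)$. For $x\in C_e$ and $z=0$ we have $s=r/2+O(r^2)$ and $y=O(r)$, so $F=r/2+O(r^2)$. These estimates give (a).

(b) Put $N=I-\theta e^\top$. Since $e^\top\theta=e^\top k=1$, we have

$$
e^\top y=0,\qquad N\theta=0,\qquad Ny=y .
$$

The derivative of $\theta$ with respect to $x-z$ is $N/s$. With $h=2N^\top y/s$, it follows that

$$
\nabla_zF=-h,\qquad \nabla_xF=h+(e-x)-2(\nabla k)^\top y .
$$

Let $\Delta=\sigma(x)-\sigma(z)=O(rs)$. Then $\Delta^\top h=O(r|y|)$, so

$$
j=\sigma(x)^\top(e-x)+2y+O(r|y|),\qquad |j|^2=1+O(r).
$$

Put $l=\sigma(x)j$ and $l'=\sigma(z)j$. We have $l=m+2y+O(r|y|)$ and $m=(e^\top m)(\theta-y)$. Consequently

$$
Nl=y+O(r|y|),\qquad e^\top l=1+O(r),\qquad l'=l+O(rs). \tag{4.8}
$$

The field $k$ was chosen so that the error in $Nl$ is proportional to $|y|$. From (4.8),

$$
j^\top f_2=\frac{2y^\top Nl'}{s}=\{2+O(r)\}\frac{|y|^2}{s}+O(r).
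$$

Thus $j^\top f_1=|j|^2+j^\top f_2$ and $v=|j|^2+2j^\top f_2$ are both at least $\frac12$. With $\kappa=1/(j^\top f_1)\in(0,2]$, we have

$$
1-\gamma=\kappa|j|^2>0,\qquad 1+\gamma=\kappa v>0.
$$

Since $F$ is $C^2$, (b) follows.

(c) We have $\Gamma=I-\kappa jj^\top$, so $\Gamma f_1=f_2$. By (2.4), the martingale part of $dF$ is

$$
f_1^\top dW-f_2^\top dW'=\sqrt{1-\gamma^2}\,(u^\top f_1)\,dU'=\sqrt v\,dU' .
$$

The infinitesimal covariance matrix of $X-Z$ is

$$
\Sigma=V(x)+V(z)-\sigma(x)\Gamma\sigma(z)^\top-\sigma(z)\Gamma\sigma(x)^\top
=\Delta\Delta^\top+\kappa\,(l\,l'^\top+l'\,l^\top).
$$

By Itô's formula, $\theta$ has infinitesimal covariance $N\Sigma N^\top/s^2$ and drift

$$
\frac{N\{\alpha(x)-\alpha(z)\}}{s}-\frac{N\Sigma e}{s^2}=O(1)-\frac{N\Sigma e}{s^2}.
$$

By (4.8), both $y^\top N\Sigma e$ and $\operatorname{tr}(N\Sigma N^\top)$ are of the form

$$
\kappa\left[\{2+O(r)\}|y|^2+O(s|y|)\right]+O(s^2).
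$$

The processes $e^\top X-\frac12|X|^2$ and $k(X)$ have drift and diffusion coefficients of order $O(1)$. Apply the inequality $|A_1-A_2|^2\le\frac32|A_1|^2+3|A_2|^2$, in the Frobenius norm, to the diffusion coefficient of $y=\theta-k(X)$. This gives

$$
\begin{aligned}
\mu&\le O(1)+s^{-2}\left\{-2y^\top N\Sigma e+\tfrac32\operatorname{tr}(N\Sigma N^\top)\right\}\\
&=O(1)+\kappa\left[\{-1+O(r)\}\frac{|y|^2}{s^2}+O\!\left(\frac{|y|}{s}\right)\right].
\end{aligned}
$$

For small $r$ the bracket is bounded above by a constant, and $0<\kappa\le2$. So $\mu\le\lambda/4$ for some $\lambda\ge4$ that depends only on $d$. $\square$

**Proof of Theorem 2.5.** In Steps 1 and 2 we work under $P$ in the rescaled coordinates.

*Step 1: capture.* Let $X_0\in C_e$. The coefficients of the equation for $(X,Z)$ are bounded and locally Lipschitz on $\Omega_e$. So the equation has a unique strong solution up to the exit from $\Omega_e$, and the solution extends continuously to a finite exit time.

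Since $v\ge\frac12$, we have $\mu\le\lambda v/2$. For $t<\rho$, Lemma 2.4 therefore gives

$$
F(X_t,Z_t)\le0.55\,r+\int_0^t\sqrt v\,dU'+\tfrac12\lambda\Lambda_t=0.8\,r-Y_t-\tfrac12\lambda\Lambda_t .
$$

On the other hand, $F\ge e^\top z+s+|y|^2-0.1\,r$ on $\Omega_e$. Hence

$$
e^\top Z_t+s_t+|y_t|^2+Y_t+\tfrac12\lambda\Lambda_t\le0.9\,r,\qquad t<\rho. \tag{4.9}
$$

The first term is at least $-r$. The other four are nonnegative, so their sum is at most $1.9\,r$. Since $\frac12\lambda\Lambda_t\ge t$, we get $\rho\le1.9\,r<1$. Since $\Lambda_\rho<\infty$, the processes $Y$ and $H$ extend continuously to $\rho$. Moreover $0\le H\le1$ on $[0,\rho]$, so $0\le w\le1$.

Suppose that $w>0$. Then $Y_\rho>0$. If $|Z_\rho|_\infty=r$, then $\zeta=\rho$, while $e^\top Z_\rho\le0.9\,r$ by (4.9). This would give $e(Z)\ne e$ and $w=0$. So $\rho$ is the exit time from $\Omega_e$.

Before $\rho$ we have $|Z|_\infty\le r$, $s\le1.9\,r$, $|y|^2\le1.9\,r$ and $|X-Z|\le3s/2$. The only way to leave $\Omega_e$ is therefore through $s=0$, and then $X_\rho=Z_\rho$. Thus $w>0$ implies $\tau=\rho<1$.

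*Step 2: $E(w\mid Z)$ is constant.* On $\{X_0\in C_e\}$ put $M_t=\int_0^t\sqrt v\,dU'$, so that $\langle M\rangle=\Lambda$. Up to a constant factor,

$$
H=\left(\tfrac r4-M-\lambda\Lambda\right)\exp\left(-\lambda M-\tfrac12\lambda^2\Lambda\right).
$$

This is the classical martingale that conditions a Wiener process to stay below a line, and Itô's formula shows that it has no drift. Hence

$$
H^e_t=1\{X_0\in C_e\}\frac{\nu_*}{\nu(X_0)}H_{t\wedge\rho}
$$

is a bounded martingale, and $H^e-H^e_0$ is a stochastic integral with respect to $U'$. The cube $C_e$ has volume $r^{2d}$, and $H_0=\frac18\exp(-7\lambda r/4)$. Therefore $E(H^e_0)=\nu_*r^{2d}H_0=c$ for every $e$.

Let $\Phi$ be a bounded functional of $Z$. As $Z$ is the strong solution driven by $W'$, Itô's representation theorem gives $\Phi=E\Phi+\int\phi^\top dW'$ for a square-integrable $\phi$. Since $\langle W',U'\rangle=0$,

$$
E(\Phi H^e_1)=E(\Phi)\,E(H^e_0)=c\,E\Phi .
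$$

Now $w=\sum_eH_1^e\,1\{e(Z)=e\}$. Apply the last display to $\Phi\,1\{e(Z)=e\}$, which is again a functional of $Z$, and sum over $e$. This yields

$$
E(w\Phi)=c\,E\Phi. \tag{4.10}
$$

By monotone convergence, (4.10) holds for all nonnegative functionals of $Z$.

*Step 3: conditioning on the end-point.* Return to the original coordinates. Let $\varepsilon^2\le t<T$, and let $\Phi\ge0$ be a functional of the path on $[0,t]$. The variable $w$ is $\mathcal F_t$-measurable and vanishes on $\{\tau>t\}$. Also, $L_t$ is a functional of $Z$. By (2.5) and (4.10),

$$
E^b\{w\,\Phi(Z)\}=\frac{p_T(a,b)}{\nu(b)}E\{w\,\Phi(Z)L_t\}=c\,\frac{p_T(a,b)}{\nu(b)}\,E\,\Phi(B).
$$

Taking $\Phi=1$ gives the acceptance probability. An accepted path is continuous and ends in $b$, and $t$ can be taken arbitrarily close to $T$. So its law is that of $B$. $\square$

**Proof of Corollary 2.6.** The statements about $c$ follow from its formula. The number of proposals is geometric with mean $\nu(b)/\{c\,p_T(a,b)\}$. Integrating this against $p_T(a,b)\,db$ gives (a).

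For (b), ergodicity gives, for each $n$,

$$
p_T(a,b)\ge\int p_{T-1}(a,x)\{p_1(x,b)\wedge n\}\,dx\longrightarrow\int\nu(x)\{p_1(x,b)\wedge n\}\,dx .
$$

The right side increases to $\nu(b)$ as $n\to\infty$.

For (c), such a method must satisfy $c\,p_T(a,b)\le\nu(b)$ for all $b$. Integration over $D$ gives $c\le1$. For small $T$, a ball about $a$ of radius $O(\sqrt T)$ carries at least half of the mass of $p_T(a,\cdot)$. Integration over that ball gives $c=O(T^{d/2})$. $\square$

## References

Beskos, A., Papaspiliopoulos, O. and Roberts, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* **12**, 1077–1098.

Bladt, M., Finch, S. and Sørensen, M. (2016). Simulation of multivariate diffusion bridges. *J. R. Stat. Soc. B* **78**, 343–369; arXiv:1405.7728. Corrigendum (2022), **84**, 1581–1585.

Bladt, M. and Sørensen, M. (2014). Simple simulation of diffusion bridges with application to likelihood inference for diffusions. *Bernoulli* **20**, 645–675. Corrigendum, with M. Mider (2021), **27**, 218–220.

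Blanchet, J., Jin, J. and Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

Bramson, M., Burdzy, K. and Kendall, W. S. (2013). Shy couplings, CAT(0) spaces, and the lion and man. *Ann. Probab.* **41**, 744–784.

Brezis, H. and Lieb, E. (1983). A relation between pointwise convergence of functions and convergence of functionals. *Proc. Amer. Math. Soc.* **88**, 486–490.

Chen, M.-F. and Li, S.-F. (1989). Coupling methods for multidimensional diffusion processes. *Ann. Probab.* **17**, 151–177.

Delyon, B. and Hu, Y. (2006). Simulation of conditioned diffusion and application to parameter estimation. *Stochastic Process. Appl.* **116**, 1660–1675.

Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.* **8**, 131–162.

Janković, V. (1978). About a man and lions. *Mat. Vesnik* **2**, 359–361.

Kendall, W. S. (2009). Brownian couplings, convexity, and shy-ness. *Electron. Commun. Probab.* **14**, 66–80.

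Lindvall, T. and Rogers, L. C. G. (1986). Coupling of multidimensional diffusions by reflection. *Ann. Probab.* **14**, 860–872.

Menozzi, S., Pesce, A. and Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* **272**, 330–369.

Mider, M., Jenkins, P. A., Pollock, M., Roberts, G. O. and Sørensen, M. (2019). Simulating bridges using confluent diffusions. arXiv:1903.10184.

Müller, S. (1999). Variational models for microstructure and phase transitions. *Lecture Notes in Math.* **1713**, 85–210. Springer.

Ruzayqat, H. and Awadelkarim, E. (2027). Stochastic differential equations with coupled boundary conditions: solution paths, conditioned laws and their simulation. arXiv:2612.48303.

Schauer, M., van der Meulen, F. and van Zanten, H. (2017). Guided proposals for simulating multi-dimensional diffusion bridges. *Bernoulli* **23**, 2917–2950.
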